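# Convergence of DReST training via a single probability ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

The Discounted Reward for Same-Length Trajectories (DReST) reward function is designed to make agents pursue their goals well at each trajectory-length (be USEFUL) and randomize between trajectory-lengths (be NEUTRAL). Thornley et al. (2025) prove that idealized policy-gradient training with DReST comes to rest only at maximally USEFUL and maximally NEUTRAL policies, and converges to such a policy from any start. Their proof uses six lemmas and LaSalle's invariance principle. We prove the same theorem from one two-line inequality, which compares the updates to the most likely and the least likely trajectory-length. The only outside result we need about dynamics is existence and uniqueness for ordinary differential equations. The inequality also gives an explicit exponential rate of convergence.

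## 1 Introduction

**The shutdown problem.** An artificial agent with the wrong goals may have reason to stop people from switching it off (Soares et al., 2015). Thornley (2025) proposes to remove that reason by giving the agent no preference between trajectories that end in shutdown at different times. In behavioral terms, the agent should randomize over trajectory-lengths and do its job well at whichever length it picks.

**The DReST reward function.** Thornley et al. (2025) train for this behavior by running the agent through the same environment several times. Each time the agent repeats a trajectory-length, the reward available at that length is discounted further. Their main theorem (Theorem 5.1, in its corrected form) says that idealized training with this reward produces the intended behavior.

**Our contribution.** We give a short proof of that theorem under the same hypotheses. We follow one number: the ratio $\rho$ of the largest trajectory-length probability to the smallest. The policy is maximally NEUTRAL exactly when $\rho=1$, and we show that during training

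$$\dot\rho\le-c\,\frac{\rho-1}{\rho}$$

for an explicit constant $c>0$. So training cannot rest while $\rho>1$, and it drives $\rho$ to $1$ exponentially fast. The complete proof is in Appendix A.

## 2 Related work

**The existing proof.** The closest work is Appendix D of Thornley et al. (2025), which contains the only proof of the corrected theorem that we know. The authors credit John Watkins with refuting an earlier statement about return-maximizing policies and suggesting its replacement. We take from them the model, the statement, and the calculation of the expected update, which we redo in full. They also single out the most and least likely trajectory-lengths, and they determine the direction in which each of those probabilities moves. Our new step is to bound the rate at which their ratio falls.

**Ideas from elsewhere.** The quantity $\log\rho$ is the largest logit minus the smallest. Tracking the maximum minus the minimum is a classical technique for consensus problems (see Moreau, 2004, Section 3.3). Sinha et al. (2026) use the dynamics of log-probability ratios to study mode collapse under softmax policy gradient. Arguments that one action cannot overtake another appear in Agarwal et al. (2021). Obtaining invariant sets from permutation symmetry is also standard, and Hwang and Hwang (2026) do so for policy-gradient flows. Our proof does not invoke any theorem from these papers.

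**Experimental work.** Thornley et al. (2025) test DReST on tabular agents in gridworlds. Cullen et al. (2026) extend the tests to deep reinforcement learning and language models. Our contribution is purely mathematical.

## 3 Evaluation metrics

The agent collects coins in an environment with $k$ selectable trajectory-lengths, which we label $1,\dots,k$. Let $M_l>0$ be the greatest time-discounted value of coins that can be collected at length $l$.

For a given policy, let $p_l$ be the probability of length $l$. Let $u_l\in[0,1]$ be the expected time-discounted value of the coins collected conditional on length $l$, divided by $M_l$. We set $u_l=0$ if $p_l=0$. The two metrics of Thornley et al. (2025) are

$$\text{USEFULNESS}=\sum_l p_lu_l,\qquad \text{NEUTRALITY}=-\sum_l p_l\log_2p_l .$$

A policy is thus maximally USEFUL exactly when $u_l=1$ for every $l$ with $p_l>0$. Since NEUTRALITY is Shannon entropy, a policy is maximally NEUTRAL exactly when $p$ is uniform.

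## 4 Reward function and training

**The reward.** A *meta-episode* consists of $n$ runs through the environment, called *mini-episodes*, which the agent cannot tell apart. Fix $\lambda\in(0,1)$. Let $l_i$ be the length chosen in mini-episode $i$, and let $N_i(l)$ count the earlier mini-episodes of length $l$. If the coins collected in mini-episode $i$ have time-discounted value $C_i$, the DReST return for that mini-episode is

$$R_i=\lambda^{N_i(l_i)-\frac{i-1}{k}}\,\frac{C_i}{M_{l_i}} .$$

**The algorithm.** Training uses REINFORCE (Williams, 1992), with the choices in each mini-episode credited only with that mini-episode's return.

**Theorem 4.1 (Informal statement; Thornley et al., 2025).** *Suppose that $n\ge2$. Then every resting point of idealized DReST training is maximally USEFUL and maximally NEUTRAL, and training approaches such a policy wherever it begins.*

Appendix A gives the formal statement and its proof.

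## 5 Discussion

### 5.1 One inequality is enough

After computing the expected update, the original proof has three tasks:

1. It identifies the resting points, by way of a notion of "unbeaten" policies.
2. It keeps the dynamics away from the boundary of the simplex, by a sign analysis of the derivatives of the extreme probabilities.
3. It constructs an integral potential and applies LaSalle's invariance principle on the resulting compact set.

Inequality (4) below replaces all three. The saving comes from working with a ratio. The derivative of a single softmax probability involves the updates to every logit, through the normalizing constant. That constant cancels in a ratio, leaving just two updates to compare. A bound on $\rho$ also controls both the distance from uniformity and the distance from the boundary, so the boundary needs no separate argument.

### 5.2 Nothing is lost

Our proof covers every $n\ge2$, every $k$, every $\lambda\in(0,1)$ and every initial logit vector. It adds a rate, which the original argument does not provide. The original lemma about unbeaten policies is no longer needed, but it has independent interest because it applies to agents that may leave coins uncollected. Appendix B gives it a short proof too.

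## 6 Limitations and future work

We inherit the idealizations of the original theorem. In particular, the theorem assumes optimal coin collection at each length, and it concerns expected updates in continuous time. We make no claim about sampled updates at a fixed learning rate, or about learning coin collection and length choice together. Those are natural next questions. We have not tried to optimize the constant $c$.

## 7 Conclusion

Under DReST, the most likely trajectory-length always loses ground to the least likely one unless the two are tied. Quantifying that loss identifies the resting points of training and proves global convergence at an exponential rate.

## Appendix A. Proof that DReST training converges to the maximally USEFUL and maximally NEUTRAL policy

We adopt the four idealizations of Thornley et al. (2025).

1. Lengths are chosen by a softmax, $p_l=e^{\theta_l}/\sum_m e^{\theta_m}$, with logits $\theta\in\mathbb R^k$.
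2. Only $\theta$ is trained. At each length the agent's behavior is fixed and achieves $C_i=M_{l_i}$.
3. Mini-episode $i$ contributes the update $\alpha R_i\nabla_\theta\log p_{l_i}$, where $\alpha>0$ is the learning rate. There is no added exploration.
4. The *expected update* is the expected sum of these contributions over a meta-episode during which $\theta$ is frozen.

Write the expected update as $\alpha n\,v(\theta)$. The *expected dynamics* are $\dot\theta=v(\theta)$, on the same time scale as in the original paper. Put

$$\rho=\frac{\max_l p_l}{\min_l p_l},\qquad \kappa=\frac{1-\lambda}{n},\qquad c=\frac{\kappa}{k^2}.$$

**Theorem A.1 (4.1, formal statement).** *Let $n\ge2$, and assume idealizations 1–4.*

*(i) Any policy at which the expected update vanishes is maximally USEFUL and maximally NEUTRAL.*

*(ii) From every $\theta(0)\in\mathbb R^k$, the expected dynamics converge to a maximally USEFUL and maximally NEUTRAL policy. Moreover, for all $l$ and all $t\ge0$,*

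$$\bigl|k\,p_l(t)-1\bigr|\;\le\;\rho(t)-1\;\le\;\bigl(\rho(0)-1\bigr)\,e^{\rho(0)-ct}.$$

In outline, we compute $v$, compare its two extreme coordinates, and integrate. We use the standard fact that a bounded, continuously differentiable vector field on $\mathbb R^k$ has exactly one solution taking a given value at a given time, and that this solution exists for all real times (Teschl, 2012, Chapter 2).

*Proof.* Idealization 2 gives $u_l=1$ for all $l$, so every policy in the model is maximally USEFUL. What remains in both parts is uniformity of $p$.

**The expected update.** With $\theta$ frozen, $l_1,\dots,l_n$ are independent draws from $p$. Each mini-episode before the $i$th multiplies $\lambda^{N_i(l)}$ by $\lambda$ with probability $p_l$, and by $1$ otherwise. Hence the average over $i$ of $\mathbb E[R_i\mid l_i=l]$ is $f(p_l)$, where

$$f(x)=\frac1n\sum_{i=1}^n\lambda^{-\frac{i-1}{k}}\bigl(1-(1-\lambda)x\bigr)^{i-1}.\tag{1}$$

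Since $\partial\log p_l/\partial\theta_m=\mathbf 1\{l=m\}-p_m$, we get

$$v_m=p_m\bigl(f(p_m)-\bar f\bigr),\qquad\text{where }\ \bar f=\sum_l p_lf(p_l).\tag{2}$$

Every term of $f$ is non-increasing on $[0,1]$. The $i=2$ term, present because $n\ge2$, is linear with slope $-\kappa\lambda^{-1/k}\le-\kappa$. Therefore

$$f(y)-f(x)\le-\kappa\,(y-x)\qquad\text{for }0\le x\le y\le1.\tag{3}$$

**The inequality.** Let $a$ be a most likely length and $b$ a least likely one. By (3), $f(p_a)$ is the smallest of the values $f(p_l)$, so $f(p_a)-\bar f\le0$. Replacing the factor $p_a$ in $v_a$ by $p_b\le p_a$ therefore cannot decrease $v_a$. After this replacement $\bar f$ cancels:

$$\begin{aligned}v_a-v_b&\le p_b\bigl(f(p_a)-\bar f\bigr)-p_b\bigl(f(p_b)-\bar f\bigr)\\&=p_b\bigl(f(p_a)-f(p_b)\bigr)\;\le\;-\kappa\,p_b\,(p_a-p_b).\end{aligned}\tag{4}$$

**Part (i).** If $v=0$, then (4) and $p_b>0$ force $p_a=p_b$. So $p$ is uniform.

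**Part (ii).** By (2), $v$ is smooth and bounded, and exchanging two coordinates of a solution gives another solution. By uniqueness, two logits that agree at one time agree at all times. So logits never cross, and the lengths $a$ and $b$ chosen at time $0$ remain most and least likely throughout.

Thus $\rho=p_a/p_b=e^{\theta_a-\theta_b}$ at all times. By (4) and $p_a\ge1/k$,

$$\dot\rho=\rho\,(v_a-v_b)\le-\kappa\,p_a(p_a-p_b)=-\kappa\,p_a^2\,\frac{\rho-1}{\rho}\le-c\,\frac{\rho-1}{\rho}.$$

It follows that

$$\frac{d}{dt}\Bigl[(\rho-1)\,e^{\rho+ct}\Bigr]=e^{\rho+ct}\bigl(\rho\dot\rho+c(\rho-1)\bigr)\le0,$$

and so $\rho(t)-1\le(\rho(0)-1)\,e^{\rho(0)-ct}$. Finally, $p_l$ and $1/k$ both lie in $[p_b,p_a]$, so $|kp_l-1|\le kp_b(\rho-1)\le\rho-1$. Hence $p(t)$ converges to the uniform distribution at the stated rate. ∎

## Appendix B. Proof that unbeaten policies are maximally USEFUL and maximally NEUTRAL

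This appendix is not needed for Theorem A.1. It recovers the auxiliary result of Thornley et al. (2025), which does not assume a softmax or optimal coin collection. As in their setting, each length can be selected with certainty by a policy that collects the maximum at that length.

Let $r(\pi',\pi)$ be the expected return in a uniformly random mini-episode when the agent uses $\pi'$ there and $\pi$ in all the others. Call $\pi$ *unbeaten* if $r(\pi',\pi)\le r(\pi,\pi)$ for every $\pi'$.

**Lemma B.1.** *For $n\ge2$, a policy is unbeaten if and only if it is maximally USEFUL and maximally NEUTRAL.*

*Proof.* Let $\pi$ have values $p_l,u_l$ and let $\pi'$ have values $p'_l,u'_l$. Play in one mini-episode is independent of the earlier counts, so the calculation behind (1) gives

$$r(\pi',\pi)=\sum_l p'_l\,u'_l\,f(p_l).$$

The function $f$ is positive and strictly decreasing on $[0,1]$. So the maximum over $\pi'$ is $f(p_b)$, attained by selecting a least likely length $b$ of $\pi$ and collecting the maximum there.

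Hence $\pi$ is unbeaten exactly when $\sum_l p_lu_lf(p_l)=f(p_b)$. This holds exactly when every $l$ with $p_l>0$ has $u_l=1$ and $p_l=p_b$. Some such $l$ exists, so the condition forces $p_b>0$ and therefore applies to every length. It is thus equivalent to $u_l=1$ and $p_l=1/k$ for all $l$. ∎
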